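# Training Viterbi Taggers and Parsers from Randomly Corrupted Annotation: Polynomial Time without a Margin

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the training of linear tagging and parsing models when each tag or bracket in the corpus is independently corrupted. We assume that the correct output is the unique highest scoring one under some unknown weight vector, and that the noise is known well enough for its bias to be removed. No margin is assumed, and the distribution of sentences is arbitrary. For every fixed noise level, we give a polynomial-time algorithm that finds weights which decode almost every sentence exactly. It covers trigram taggers, weighted context-free grammars in Chomsky normal form, and acyclic lattices. For taggers, the degree of the polynomial does not depend on the noise level. The proof rests on a counting theorem: the derivations that cannot be improved by a small change form an error-correcting code. The algorithm learns this code and then uses it to repair the corpus.

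## 1 Introduction

(Collins 2002) showed that a tagger can be trained by decoding each training sentence and making an additive update after each error. On data separable with margin $\delta$, the method makes at most $R^2/\delta^2$ mistakes, where $R$ bounds the length of an update. A second theorem allows a few training sentences to be wrong. The intended scope of that work is the whole family of models decoded by dynamic programming.

Annotation errors, however, occur at the level of tags. If each tag is wrong with a fixed probability, almost every long sentence is wrong, and the bound for inseparable data says nothing. Moreover, $R/\delta$ can be exponentially large even for a plain HMM (section 2.1). Linear programming removes the dependence on the margin for clean data, but noise generally makes the program infeasible. This paper asks whether the models can still be trained in polynomial time.

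For two classes, the corresponding question concerns the random noise model of (Angluin and Laird 88). (Bylander 94) gave an algorithm whose cost is polynomial in the inverse margin. (Blum et al. 98) removed the margin assumption; see also (Cohen 97; Dunagan and Vempala 2004). Such methods can be expressed through statistical queries (Kearns 98), and they extend to several classes by inverting the noise matrix, as in (Patrini et al. 2017). Some condition of this kind is needed: (Diakonikolas et al. 2025) prove a superpolynomial statistical query lower bound with three classes and a singular noise matrix. But the noise matrix for a sentence of length $L$ is an $L$-fold tensor power, and its inverse has norm exponential in $L$.

For structured outputs, (Pereira and Schabes 92) and (Fernandes and Brefeld 2011) give practical methods for partial annotation. The closest theoretical work we know is (Raghunathan et al. 2016), which trains conditional random fields from unbiased estimates of feature counts and analyzes the asymptotic variance. The same estimates can be placed in a perceptron update, but the usual analysis needs them to be accurate to about $\delta$. We know of no published margin-free polynomial-time algorithm for tag noise on sentences of unrestricted length.

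We give such an algorithm, under two assumptions. The clean outputs must come from a linear model. The noise must be independent across positions and have a known correction (definition 1). The results are as follows, where $n$ measures the size of the problem and $\gamma$ the signal that survives the noise.

- For a general class of dynamic programs, which includes taggers, chart parsers and lattices, training takes time $n^{O(\gamma^{-2}\log(2/\gamma))}$ (theorem 1).
- For taggers, the time is $C(\gamma)\,n^{c_0}$ with an absolute constant $c_0$. It remains polynomial when $\gamma$ is as small as $1/\mathrm{polylog}\,n$ (theorem 3).

For example, a trigram tagger can be learned in polynomial time after each of its tags has been replaced, with probability 0.99, by a uniformly random tag. The polynomials have high degree, and we report no experiments.

## 2 Parameter Estimation

### 2.1 HMM Taggers

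We first show why the margin matters. Take a trigram HMM with tags $A,B$ and words $w_0,\ldots,w_r$. The sentence $w_0w_0w_0$ is tagged $AAA$. The sentence $w_jw_jw_{j+1}$ is tagged $BBB$ for even $j$ and $AAA$ for odd $j$.

Given weights $\mathbf U$, let $c$ be the trigram score of $AAA$ minus that of $BBB$, and put $e_j=\mathbf U_{A,w_j}-\mathbf U_{B,w_j}+c/3$. The data is separable: take $e_j=(-3)^j$ and heavily penalize trigrams containing both tags. But a unit vector with margin $\delta$ must satisfy $3e_0\ge\delta$ and $|e_{j+1}|\ge2|e_j|$. Hence $\delta=O(2^{-r})$.

Our method uses a property of Viterbi sequences that does not involve the margin. Given the sentence, the tags at the two ends of a window determine the tags inside it. Suppose we have learned this rule for windows of logarithmic width. Two sequences that obey the rule everywhere are far apart, and few such sequences lie near any given one. They therefore behave like the words of a convolutional code (Viterbi 67), and the correct one can be recovered exactly from a single noisy copy. Once the corpus has been repaired in this way, the margin is no longer an obstacle.

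### 2.2 Forests and Fragments

Each input $x$ comes with an explicitly given *forest*. This is an acyclic system of *items* and *rules*, with a distinguished start item. A rule rewrites an item, its head, as zero, one or two items, its tails. Each rule has a feature vector in $\mathbb Z^d$.

A *fragment* is a tree grown from a root item by applying rules. Its *frontier* is the set of items left unexpanded, its *size* is the number of rules applied, and $\Phi(F)$ is the sum of their feature vectors. A *derivation* of $v$ is a fragment with root $v$ and empty frontier. A fragment *of* a derivation $z$ is one rooted at an item of $z$ that uses only rules of $z$. In set operations, a fragment stands for its set of items.

$\mathbf{GEN}(x)$ is the set of derivations of the start item. Items and rules that occur in no member of $\mathbf{GEN}(x)$ are discarded. Write $\mathrm{Desc}(v)$ for the items reachable from $v$, including $v$. We require three properties.

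- **(F1)** The two tails of a binary rule have disjoint sets $\mathrm{Desc}$.
- **(F2)** A member of $\mathbf{GEN}(x)$ that contains the head and all the tails of a rule uses that rule.
- **(F3)** The items are partitioned into *sites*, and a member of $\mathbf{GEN}(x)$ contains at most one item from each site.

In a bigram tagger the items are position/tag pairs, the rules are $(i,t)\to(i-1,s)$, and the sites are the positions. Positions $0$ and $L+1$ have the single tag NULL. Section 4 gives other examples.

For weights $\alpha\in\mathbb R^d$, let $z_\alpha(x)$ maximize $\alpha\cdot\Phi(z)$ over $\mathbf{GEN}(x)$. For a fragment $F$, let $\mathrm{Best}_\alpha(F)$ be a highest scoring fragment with the same root and frontier. Ties are broken deterministically, so that $\mathrm{Best}_\alpha(F)$ depends on $F$ only through its root and frontier. If the frontier has $q$ items, it can be found in time $3^q$ times a polynomial, by dynamic programming over items and subsets of the frontier.

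### 2.3 Noisy Annotation

Inputs are drawn independently from an arbitrary distribution. We assume there is a vector $\mathbf U$ such that, for every input, the correct output $y=y(x)$ is the unique maximizer of $\mathbf U\cdot\Phi$ over $\mathbf{GEN}(x)$. The learner does not see $y$. It receives a rational number $\xi_v$ for each item $v$, called the *evidence* for $v$.

**Definition 1** *The annotation has **signal** $\gamma\in(0,1]$ if the following hold conditionally on $x$:*

1. *The evidence at different sites is independent.*
2. *At each site, $\sum_v|\xi_v|\le1$.*
3. *The mean $\mu_v=E\,\xi_v$ is zero if $v\notin y$, and at least $\gamma$ if $v\in y$.*

The learner knows $\gamma$, but not the means $\mu_v$. For example, suppose each tag is kept with probability $\rho$, and otherwise redrawn uniformly from the $K$ tags. If $o_i$ is the tag reported at position $i$, then

$$\xi_{(i,t)}=\tfrac12\Big(\mathbf 1[o_i=t]-\tfrac{1-\rho}{K}\Big)$$

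has signal $\rho/2$. Padding items are given evidence 1.

Let $\epsilon$ be the desired error and $\eta$ the allowed failure probability. Throughout, $n\ge2$ is a known integer that exceeds $d$, the numbers of items and rules in any forest, the bit length of each feature or evidence value, $1/\epsilon$, and $\log(1/\eta)$. Logarithms written $\log$ are to base 2.

### 2.4 The Training Algorithm

Set

$$\beta=\frac{\epsilon}{64d^3},\quad k=\Big\lceil\frac{256}{\gamma^2}\ln\frac{2n^2}{\beta}\Big\rceil,\quad \ell=2k+1,\quad B=n^{15},\quad \pi=\frac{(\gamma/2)^{2\ell+1}}{2nB^24^\ell}.\tag{1}$$

**Definition 2** *A derivation is **locally optimal** under $\alpha$ if each of its fragments $F$ of size at most $\ell$ satisfies $F=\mathrm{Best}_\alpha(F)$.*

Figure 1 searches for locally optimal derivations that agree with the evidence. It ignores a random half of the sites, which can later be used to test what it finds.

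> **Inputs:** An annotated input $(x,\xi)$ and weights $\alpha$.
>
> **Initialization:** Hold out each site independently with probability $1/2$. Let $\xi'$ be zero on held-out sites and equal to $\xi$ elsewhere. Define $s(z)=\sum_{u\in z}(\xi'_u-\gamma/4)$.
>
> **Algorithm:** For each item $v$, taking tails before heads:
> - Form the *candidates* for $v$, by combining a rule for $v$ with one derivation from the beam of each tail in every possible way.
> - Discard the candidates that are not locally optimal under $\alpha$. The beam of $v$ consists of the $B$ remaining ones with highest $s$, or all of them if there are fewer.
>
> **Output:** The member $\hat y$ of the start item's beam with highest $s$ (any member of $\mathbf{GEN}(x)$ if that beam is empty). Also the set $\Lambda$ of all fragments of size $1,\ldots,\ell$ that occur at the root of some candidate, discarded or not.

Figure 1: Beam search over locally optimal derivations.

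Weights are fitted from averages of perceptron updates. A *source* is a randomized procedure that takes $\alpha$, draws a fresh example, and returns a number $\omega\in[-1,1]$ and a vector $g\in\mathbb Z^d$. We require that $\alpha\cdot g\le0$, and that

$$\nu_\alpha(S)=E\big[\omega\,\mathbf 1[g\in S]\big]$$

is a nonnegative measure. The *mistake mass* of $\alpha$ is $\nu_\alpha(\mathbb Z^d\setminus\{0\})$. The subroutine $\mathrm{Fit}(\theta)$, described in section 3.2, finds weights with mistake mass at most $\theta$. Figure 2 calls it twice.

> **Stage 1 (learning the code).** Let $\alpha_1$ be the result of $\mathrm{Fit}(\pi\beta/2)$ on the following source.
> - Run figure 1 with weights $\alpha$, and choose $F\in\Lambda$ uniformly.
> - Set $g=\Phi(F)-\Phi(\mathrm{Best}_\alpha(F))$.
> - Set $\omega=\prod_{u\in F}\xi_u$ if all the sites of $F$ were held out, and $\omega=0$ otherwise.
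>
> **Stage 2 (training on repaired examples).** Let $\alpha_2$ be the result of $\mathrm{Fit}(\epsilon/2)$ on the following source.
> - Run figure 1 with the fixed weights $\alpha_1$ to obtain $\hat y$.
> - Set $g=\Phi(\hat y)-\Phi(z_\alpha(x))$ and $\omega=1$.
>
> **Output:** $\alpha_2$.

Figure 2: The training algorithm.

Stage 1 has two precedents for clean data. (Sontag et al. 2010) train on local comparisons, which suffice under conditions on the input distribution. (Collins and Roark 2004) update at the first point where a beam search loses the correct derivation. Here the local comparisons need not determine good weights. They only have to determine a good code.

## 3 Theory Justifying the Algorithm

The main result follows. All proofs are in section 5.

**Theorem 1** *Suppose the forests satisfy (F1)–(F3), the correct output is always the unique maximizer of a fixed linear score, and the annotation has signal $\gamma$. Then, for any input distribution, with probability at least $1-\eta$ the algorithm in figure 2 returns weights $\alpha_2$ with*

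$$P_x\big[z_{\alpha_2}(x)\ne y(x)\big]\le\epsilon .$$

*Its running time and number of examples are at most $n^{O(\gamma^{-2}\log(2/\gamma))}$.*

The error is measured on whole outputs, against the clean labels. The result is a single weight vector, to be used with the ordinary decoder.

### 3.1 Locally optimal derivations form a code

The next theorem involves no probability, and holds for any integer $k\ge0$ with $\ell=2k+1$.

**Theorem 2** *Consider a forest satisfying (F1) with fewer than $n$ rules. For any weights $\alpha$, any derivation $y$ of an item $v$, and any $N\ge0$, the number of locally optimal derivations $z$ of $v$ with $|y\triangle z|\le N$ is at most*

$$n^{\lfloor N/(k+1)\rfloor}.$$

In particular, distinct locally optimal derivations differ in more than $k$ items. Noise favors a given competitor at distance $N$ with probability $e^{-\Omega(\gamma^2N)}$. Once $k$ is a large multiple of $\gamma^{-2}\log n$, this outweighs the number of competitors at every distance.

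### 3.2 Fitting weights without a margin

The vectors $\Phi(y(x))-\Phi(z)$, for $z\in\mathbf{GEN}(x)\setminus\{y(x)\}$, are integer vectors with entries at most $n2^{n+1}$ in absolute value. They form a finite set, on which $\mathbf U\cdot g>0$. By Cramer's rule, the system $\mathbf V\cdot g\ge1$ therefore has a solution of norm $2^{\mathrm{poly}(n)}$.

We may thus take $\|\mathbf U\|=1$ and fix known numbers $\delta\le1\le R$, with $\log(R/\delta)=\mathrm{poly}(n)$, such that all these vectors satisfy

$$\mathbf U\cdot g\ge\delta,\qquad\|g\|\le R.$$

Call any vector with these two properties *valid*. The *contamination* of a source at $\alpha$ is the $\nu_\alpha$-measure of the vectors that are neither zero nor valid.

**Lemma 1** *There is a procedure $\mathrm{Fit}(\theta)$ with the following property. Suppose a source has contamination at most $\theta/(32d^3)$ at every $\alpha$. Then with probability at least $1-\eta'$ the procedure returns weights with mistake mass at most $\theta$. It uses $\mathrm{poly}(n,1/\theta,\log(1/\eta'))$ calls to the source and further operations.*

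The procedure is an ellipsoid method with estimated cuts. Estimating a cut in the geometry of the current convex body is an established technique; see (Feldman et al. 2015). We give a proof because we need to tolerate contamination.

### 3.3 A stronger bound for tagging

In theorem 1 the degree of the polynomial grows with the noise. For taggers we can avoid this by learning the code in a few rounds, each of which tests only a small number of positions in a window.

**Theorem 3** *Under the assumptions of theorem 1, suppose the model is a bigram or trigram tagger with arbitrary local integer features, and the sites are the positions. Then the same guarantee can be achieved with running time and number of examples $(n/\gamma)^{O(D)}$, where*

$$D=1+\frac{\log(2/\gamma)}{\log b},\qquad b=2+\Big\lfloor\frac{\log n}{\log(2/\gamma)}\Big\rfloor .$$

For fixed $\gamma$ and large $n$ we have $D\le2$, so the time is $C(\gamma)n^{c_0}$ for an absolute constant $c_0$. If $\gamma\ge(\log n)^{-c}$ with $c$ fixed, the time is $n^{O(1+c)}$ for large $n$. If $\gamma\ge1/\mathrm{poly}(n)$, it is $n^{O(\log n)}$.

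## 4 Applications

### 4.1 Models

**Trigram taggers.** Group the positions into consecutive pairs, with a single position left at the end if necessary. A trigram model is a bigram model on these blocks, where tag sets may depend on the position. Multiplying the evidence for the tags in a block gives signal $\gamma^2$. This changes only constants in theorem 3, so it is enough to prove that theorem for bigram models.

**Context-free parsers.** For a grammar in Chomsky normal form, the items are labeled spans, and a lexical rule has no tails. (F1) holds because the tails of a rule cover disjoint spans. (F2) holds because the spans of a tree do not cross. A site may be a span or a single item.

**Lattices.** For paths from source to sink in an acyclic graph, take the arcs as items, together with a start item. A rule passes from an arc to a following arc. This covers segmentation and monotone alignment.

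### 4.2 Noise

**Confused and missing labels.** Suppose label $s$ is reported as $o$ with probability $C_{s,o}$, where the matrix $C$ is known and invertible. Suppose also that each label is independently skipped with an unknown probability of at most $1-\rho$. That probability may depend on the sentence, the position and the correct label. Put $\lambda=\max_o\sum_t|(C^{-1})_{o,t}|$. Give label $t$ evidence $(C^{-1})_{o,t}/\lambda$ when $o$ is reported, and zero when nothing is reported. The signal is $\rho/\lambda$.

**Spurious and missing brackets.** Suppose items are reported independently. A wrong item is reported with known probability $q$, and a correct item with unknown probability at least $q+\gamma$. With single items as sites, $\xi_v=\mathbf 1[v\text{ is reported}]-q$ has signal $\gamma$.

## 5 Proofs of the Theorems

We use two facts about forests.

First, (F1) and acyclicity imply that no item occurs twice in a fragment. They also imply that, for items $u,w$ of a derivation, $w$ lies in the subtree at $u$ exactly when $w\in\mathrm{Desc}(u)$. Indeed, an item outside that subtree is either above $u$ or on the other side of a binary rule. So the word "below" has the same meaning in all derivations.

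Second, a fragment of a derivation can be replaced by any fragment with the same root and frontier, and the result is a derivation. In particular:

$$\text{if $F$ is a fragment of $y(x)$, and $F'\ne F$ has the same root and frontier, then $\Phi(F)-\Phi(F')$ is valid.}\tag{2}$$

We use Hoeffding's inequality in the following form. A sum of at most $N$ independent terms, each confined to an interval of length 2, with mean at least $t>0$, is nonpositive with probability at most $e^{-t^2/(2N)}$.

**Proof of Theorem 2:** We encode each $z$ by a set of at most $N/(k+1)$ rules.

The *interior* $\mathrm{int}\,F$ of a fragment consists of its items other than the root and frontier. Its *territory* $T(F)$ is the union of the interiors of all fragments with the same root and frontier. Fragments of a derivation $z$ have two properties.

(a) $T(F)\cap z=\mathrm{int}\,F$. To see this, replace $F$ by another fragment $F'$. All items of $z\setminus\mathrm{int}\,F$ remain, and no item is repeated, so $\mathrm{int}\,F'$ avoids them.

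(b) Two fragments of $z$ that share no rule have disjoint territories. This is because both can be replaced at once, and again no item is repeated.

Define the *cost* of a fragment $F$ of $z$ to be $|T(F)\cap(y\triangle z)|$. Visit the items of $z$, children first. At item $u$, let $F_u$ be the largest fragment of $z$ rooted at $u$ that uses no rule marked so far. If its cost exceeds $k$, mark the rule that $z$ applies at $u$.

The fragments $F_u$ that cause a mark share no rules. By (b), their costs sum to at most $N$. So the set $Z$ of marked rules has size at most $\lfloor N/(k+1)\rfloor$. There are at most $n^{\lfloor N/(k+1)\rfloor}$ such sets, and it remains to show that $Z$ determines $z$.

Suppose two locally optimal derivations $z,z'$ give the same set $Z$. Let $u$ be either $v$ or a tail of a rule in $Z$. Let $F$ and $F'$ be the largest fragments of $z$ and $z'$ rooted at $u$ that use no rule of $Z$. Each derivation is made up of $Z$ and these fragments, so it suffices to show that $F=F'$.

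If $u$ is the head of a rule in $Z$, both fragments have size zero. Otherwise the rule at $u$ was left unmarked in both derivations, so each fragment has cost at most $k$ in its own derivation. In both cases the frontier consists of the highest heads of rules of $Z$ in $\mathrm{Desc}(u)$. Thus $F$ and $F'$ have the same frontier and the same territory $T$. By (a),

$$|\mathrm{int}\,F\,\triangle\,\mathrm{int}\,F'|=|T\cap(z\triangle z')|\le|T\cap(y\triangle z)|+|T\cap(y\triangle z')|\le2k .$$

Suppose $F\ne F'$. Comparing them from the root down, we find an item $w$ that they expand by different rules. Let $G$ be the fragment of $z$ that starts at $w$ and stops, on each branch, at the first lower item belonging to $z'$. Define $G'$ in $z'$ symmetrically. Both have as frontier the highest items of

$$(z\cap z'\cap\mathrm{Desc}(w))\setminus\{w\}.$$

The frontier of $F$ belongs to $z'$, so $G$ lies within $F$, and $\mathrm{int}\,G\subseteq\mathrm{int}\,F\setminus z'$. Hence $G$ has size $1+|\mathrm{int}\,G|\le2k+1=\ell$. The same holds for $G'$. Local optimality now gives

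$$G=\mathrm{Best}_\alpha(G)=\mathrm{Best}_\alpha(G')=G',$$

which contradicts the choice of $w$. $\blacksquare$

**Proof of Lemma 1:** We use the shallow-cut ellipsoid method (Grötschel et al. 88, section 3.3). Given an ellipsoid $\{\alpha+Au:\|u\|\le1\}$ and a vector $a\ne0$, it produces an ellipsoid containing the part where $a\cdot u\ge-\|a\|/(4d)$. The volume shrinks by a factor $e^{-1/\mathrm{poly}(d)}$, and polynomially many steps need only polynomial precision.

Start with the ball of radius 2 about the origin. We maintain the property that the ellipsoid contains the ball $\mathcal B$ of radius $\delta/R$ about $\mathbf U$. Every $\mathbf V\in\mathcal B$ has $\mathbf V\cdot g\ge0$ for all valid $g$.

At each step, call the source at the center $\alpha$. For $g\ne0$ put $\hat g=A^\top g/\|A^\top g\|_\infty$. Divide the nonzero vectors into $2d$ classes, according to the first coordinate of $\hat g$ that equals $\pm1$ and its sign. For each class $S$, let

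$$\bar a_S=E\big[\omega\,\hat g\,\mathbf 1[g\in S]\big]=\int_S\hat g\,d\nu_\alpha .$$

One coordinate of $\hat g$ is constantly $1$ or constantly $-1$ on $S$, so $\|\bar a_S\|_\infty=\nu_\alpha(S)$. By sampling, obtain estimates $a_S$ that are accurate to $\tau=\theta/(32d^3)$ in every coordinate.

If every estimate has $\|a_S\|_\infty\le\theta/(4d)$, return $\alpha$. Its mistake mass is at most $2d(\theta/(4d)+\tau)\le\theta$.

Otherwise choose $a=a_S$ with $\|a\|_\infty>\theta/(4d)$. Let $\mathbf V=\alpha+Au$ belong to $\mathcal B$. For a valid $g$ returned by the source, $u\cdot A^\top g=(\mathbf V-\alpha)\cdot g\ge0$. The other vectors in $S$ have total measure at most $\tau$. Since $\|u\|_1\le\sqrt d$, contamination and sampling error together give

$$a\cdot u\ge-2\sqrt d\,\tau\ge-\frac{\theta}{16d^2}\ge-\frac{\|a\|}{4d}.$$

So the shallow cut preserves $\mathcal B$. The volume cannot fall below that of $\mathcal B$, and the procedure therefore stops within $\mathrm{poly}(d)\log(2R/\delta)=\mathrm{poly}(n)$ steps. With polynomially many fresh samples at each step, all the estimates are accurate with probability at least $1-\eta'$. $\blacksquare$

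The next lemma reduces training to repairing the corpus.

**Lemma 2** *Suppose a procedure maps a random annotated input to $\hat y\in\mathbf{GEN}(x)$, with $P[\hat y\ne y]\le\beta$. If stage 2 of figure 2 uses this procedure, then with probability at least $1-\eta/2$ it returns weights with error at most $\epsilon$. It calls the procedure $\mathrm{poly}(n)$ times.*

**Proof:** We have $\alpha\cdot g\le0$ by the definition of $z_\alpha$. When $\hat y=y$, the vector $g$ is zero if $z_\alpha(x)=y$, and valid otherwise. So the contamination is at most $\beta=(\epsilon/2)/(32d^3)$. Lemma 1 gives $P[g\ne0]\le\epsilon/2$. Valid vectors are nonzero, so the error is at most $\epsilon/2+\beta\le\epsilon$. $\blacksquare$

We now analyze the beam search. Write $y_v$ for the subtree of the correct output at an item $v\in y$.

**Lemma 3** *Fix $x$, $\alpha$, and a set $W$ of at most $2\ell+1$ items of $y$. Condition on the sites of $W$ being held out. With probability at least $1-\beta/2$, every locally optimal $y_v$ belongs to the beam of $v$. If $W$ is empty, then on the same event every such $y_v$ has the strictly highest value of $s$ in its beam.*

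**Proof:** Let $y_v$ and $z\ne y_v$ be locally optimal derivations of $v$, and put $N=|y_v\triangle z|$. Then

$$s(y_v)-s(z)=\sum_{u\in y_v\setminus z}(\xi'_u-\gamma/4)+\sum_{u\in z\setminus y_v}(\gamma/4-\xi'_u).$$

Items in the second sum are not in $y$, because $y\cap\mathrm{Desc}(v)=y_v$. So each term has mean at least $\gamma/4$, except that an item of $W$ contributes $-\gamma/4$. If $N\ge4|W|$, the total mean is at least $\gamma N/8$.

Grouping by site gives at most $N$ independent terms, each confined to an interval of length 2. Hence, for $N\ge4|W|$,

$$P[s(z)\ge s(y_v)]\le e^{-\gamma^2N/128}.$$

By theorem 2 we have $N>k$, and the number of such $z$ for a given $N$ is at most $n^{N/(k+1)}\le e^{\gamma^2N/256}$. There are at most $n$ choices each for $v$ and $N$. The probability that any such $z$ with $N\ge4|W|$ has $s(z)\ge s(y_v)$ is therefore at most

$$n^2e^{-\gamma^2k/256}\le\beta/2.$$

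Suppose this does not occur. Then every other locally optimal derivation of $v$ that scores at least $s(y_v)$ lies at distance less than $4|W|<16(k+1)$ from $y_v$. By theorem 2, there are at most $n^{15}=B$ of these, counting $y_v$ itself. If $W$ is empty, there is only $y_v$.

Now argue upward through $y$. If $y_v$ is locally optimal, so are the subtrees at its children, and by induction they are in their beams. So $y_v$ is a candidate, and it is kept. $\blacksquare$

**Proof of Theorem 1:** Consider the source of stage 1. Clearly $|\omega|\le1$ and $\alpha\cdot g\le0$.

*The source has no contamination.* Condition on $x$, the held-out sites, $\xi'$, and the chosen fragment $F$. The evidence at held-out sites has not been used, so it retains its original distribution. Every fragment extends to a member of $\mathbf{GEN}(x)$, so by (F3) the items of $F$ lie in different sites.

If these sites are all held out, the conditional mean of $\omega$ is $\prod_{u\in F}\mu_u$. This is nonnegative, and it vanishes unless every item of $F$ is in $y$. In that case $F$ is a fragment of $y$ by (F2), and $g$ is zero or valid by (2). Thus $\nu_\alpha$ is a nonnegative measure with zero contamination.

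*The source detects failures of local optimality.* There are at most $nB^2$ candidates. By the Catalan bound on rooted binary subtrees, each has at most $4^\ell$ fragments of size $1,\ldots,\ell$ at its root. So $|\Lambda|\le nB^24^\ell$. Also $\Lambda$ is nonempty, since a rule with no tails always gives a candidate.

Fix $x$ for which $y$ is not locally optimal under $\alpha$. Let $v$ be a lowest item of $y$ for which $y_v$ is not locally optimal. Then some fragment $F^*$ of $y$, rooted at $v$ and of size between 1 and $\ell$, differs from $\mathrm{Best}_\alpha(F^*)$. Its vector $g$ is valid, and hence nonzero. It has at most $2\ell+1$ items. We now multiply four factors.

- The sites of $F^*$ are all held out with probability at least $2^{-(2\ell+1)}$.
- Given this, lemma 3 shows that with probability at least $1/2$ the subtrees at the children of $v$ are in their beams. Then $y_v$ is a candidate, and $F^*\in\Lambda$.
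- Given this, $F^*$ is chosen with probability at least $1/(nB^24^\ell)$.
- Given all of this, $\omega$ has mean at least $\gamma^{2\ell+1}$.

All other outcomes contribute nonnegative conditional means. So the mistake mass of $\alpha$ is at least

$$\pi\cdot P_x[\,y\text{ is not locally optimal under }\alpha\,].$$

*Conclusion.* By lemma 1, with probability at least $1-\eta/2$, stage 1 returns weights $\alpha_1$ with mistake mass at most $\pi\beta/2$. Then $y$ is locally optimal under $\alpha_1$ except with probability $\beta/2$. Lemma 3 with $W=\emptyset$ gives $P[\hat y\ne y]\le\beta$, and lemma 2 gives the error bound.

Each run of figure 1 takes time $2^{O(\ell)}\mathrm{poly}(n)$, because the fragments tested have at most $\ell+1$ frontier items. The number of runs is $\mathrm{poly}(n,1/\pi)$. Since $\ell=O(\gamma^{-2}\log n)$, the time bound follows from (1). $\blacksquare$

**Proof of Theorem 3:** By section 4.1 we may assume a bigram model. Pad each sentence indefinitely on both sides with NULL tags, which have evidence 1. Transitions beyond the original forest have zero features.

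A *filler of width $h$* is a function $f(x,i,s,t)$ that returns tags for the positions $i,\ldots,i+h$, beginning with $s$ and ending with $t$. It is *right* on $x$ if

$$f(x,i,y_i,y_{i+h})=y_{[i:i+h]}\quad\text{for every }i.$$

Let $\mathrm{err}(f)$ be the probability that it is not right. The unique filler of width 1 has error zero.

Put $m_0=4\gamma^{-2}\ln(2n^2/\beta)$. Let $r$ be the least integer with $b^r\ge m_0$, and set $m=b^r$. We will learn a filler of width $m$ and use it to repair the annotation.

*Widening a filler.* Suppose $f$ has width $h$, with $bh\le m$. Tags $t_0,\ldots,t_b$ at positions $i,i+h,\ldots,i+bh$ define a sequence $f[t_0,\ldots,t_b]$, obtained by filling the gaps with $f$. Let $f_\alpha(x,i,s,t)$ be the sequence of this form, with $t_0=s$ and $t_b=t$, that scores highest under $\alpha$. This is a filler of width $bh$, and the Viterbi algorithm computes it from a table of $f$.

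Define a source as follows. Draw an annotated input, and choose $i$ uniformly from the $J=n+m$ values $1-m,\ldots,n$. These include every window that meets the sentence. Independently for $j=0,\ldots,b$, choose a tag $t_j$ with probability $|\xi_{(i+jh,t_j)}|$. If at some position no tag is chosen, return $(\omega,g)=(0,0)$. Otherwise let $\omega$ be the product of the signs of the chosen evidence values, and let

$$g=\Phi(f[t_0,\ldots,t_b])-\Phi(f_\alpha(x,i,t_0,t_b)).$$

Then $\alpha\cdot g\le0$. Given $x$ and $i$, independence across positions gives

$$E\big[\omega\,\mathbf 1[t_0,\ldots,t_b\text{ are chosen}]\big]=\prod_{j=0}^b\mu_{(i+jh,t_j)} .$$

This lies in $[\gamma^{b+1},1]$ for the correct tags, and is zero for all others. In particular $\nu_\alpha$ is nonnegative.

Suppose $f$ is right on $x$ and the chosen tags are correct. Then $f[t_0,\ldots,t_b]$ is the correct window. By (2), $g$ is zero if $f_\alpha$ also returns the correct window, and valid otherwise. Therefore the contamination is at most $\mathrm{err}(f)$, and the mistake mass is at least

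$$\frac{\gamma^{b+1}}{J}\big(\mathrm{err}(f_\alpha)-\mathrm{err}(f)\big).$$

Put $\Gamma=64d^3J\gamma^{-(b+1)}$, and suppose that $\mathrm{err}(f)\le\sigma/\Gamma$ for some $\sigma\in(0,1)$. Lemma 1 then applies with $\theta=\gamma^{b+1}\sigma/(2J)$. It gives weights with

$$\mathrm{err}(f_\alpha)\le\sigma/2+\sigma/\Gamma\le\sigma.$$

Start from width 1 and apply this step for $j=1,\ldots,r$, with $\sigma=(\beta/2)\Gamma^{j-r}$ and failure probability $\eta/(2r)$ each time. The result is a filler $f$ of width $m$ with $\mathrm{err}(f)\le\beta/2$. On any input, its values can be tabulated one level at a time in time $\mathrm{poly}(n,m)$.

*Repairing a sentence.* Call a tag sequence $z$ a *codeword* if $z_{[i:i+m]}=f(x,i,z_i,z_{i+m})$ for all $i$. Let $\hat y$ be a codeword maximizing $\sum_{i=1}^L\xi_{(i,z_i)}$, or any sequence if there is no codeword. It can be found by the Viterbi algorithm. A state $(i,s,t)$ stands for the window $f(x,i,s,t)$, and consecutive windows must agree where they overlap.

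Suppose $f$ is right on $x$, so that $y$ is a codeword. A codeword is determined by its tags on any one residue class modulo $m$. If it differs from $y$ at $N$ positions, some class contains at most $\lfloor N/m\rfloor$ of them. Hence no codeword has $0<N<m$, and at most $mn^{N/m}$ codewords have any given $N$.

By Hoeffding's inequality, each of these has at least as much evidence as $y$ with probability at most $e^{-\gamma^2N/2}$. Using $m\ge m_0$ and $L\le n$,

$$P[\hat y\ne y\mid x]\le\sum_{N=m}^{L}m\,n^{N/m}e^{-\gamma^2N/2}\le n^2e^{-\gamma^2m/4}\le\beta/2 .$$

So $P[\hat y\ne y]\le\beta$, and lemma 2 gives the required weights.

*Running time.* The choice of $b$ gives $\gamma^{-(b+1)}\le n\gamma^{-3}$. Also $m\le bm_0$, so $\Gamma=\mathrm{poly}(n/\gamma)$, and the total time is $(n/\gamma)^{O(r)}$. Finally, $m_0=O(\gamma^{-2}\log n)$ and $\log n\le b\log(2/\gamma)$. Thus $\log m_0\le\log b+O(\log(2/\gamma))$, which gives $r=O(D)$. $\blacksquare$

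## 6 Conclusions

Linear taggers, chart parsers and lattice models can be trained in polynomial time under independent, correctable annotation noise at any fixed level. The clean outputs must come from the model, but no margin is needed. The reason is that a dynamic program makes its outputs redundant. Local optimality can be learned from small pieces of the annotation, and it is then enough to correct the whole.

Two questions remain open. We do not know whether the running time can be made polynomial in $n$ and $1/\gamma$ together, even for tagging. Our proofs also use the forest itself, so they do not cover models whose decoders work in other ways, such as matchings or minimum cuts.
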